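# The Sign Rule in Grids with Triangles: Missed Lines, Shortest Paths & Electrical Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sign rule estimates the topology of a power grid from the negative entries of a matrix formed from the inverse covariance of nodal voltages. It is exact on grids without triangles and can miss lines otherwise. This article determines what it returns on an arbitrary grid. Its possible outputs are exactly the subgraphs from which the grid can be rebuilt by closing one triangle at a time. If the lines of each triangle share an r/x ratio, the output contains every shortest path, with length given by impedance weighted by injection variability. In that case it also approximates the grid's Laplacians within a factor polynomial in the maximum degree and the spread of the injection statistics, independently of the grid size and the impedances. For unequal r/x ratios we find the exact worst-case distortion of distances.

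## I. Introduction

Switching operations change the topology of a distribution grid, and many switches are not monitored. Estimators that need only bus voltages are therefore useful. One of the simplest is the *sign rule* of Deka, Talukdar, Chertkov and Salapaka [1, Algorithm 2]. It adds the magnitude and phase blocks of the inverse voltage covariance and reports a line wherever the sum is negative. It uses neither impedances nor injection statistics.

The guarantee in [1] assumes that the grid has no triangle. An operator who does not know the topology may not know whether this holds, and the rule returns a graph in either case. We ask how that graph is related to the grid: which sets of lines can be missed together, and how much can they matter electrically?

### A. Prior Work

A sign test for radial grids with constant r/x ratio was introduced in [3], and [1] proves exactness for triangle-free grids with arbitrary ratios. The tutorial [4] likewise states the meshed guarantees for inverse covariance methods under restrictions on loop length. The closest work is [2, Sec. VI-C]. For the DC model, it gives sufficient conditions for an individual line in one or more triangles to be found, including conditions on bus placement under uniform injections and conductors. Our Lemma 1 regroups the same kind of expression. We know of no earlier description of the output when such conditions fail.

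Three notions from graph theory turn out to describe it: weak saturation, due to Bollobás [5], the shortest-path or metric backbone [6], and spectral sparsification [7]. Connections between weak saturation and the contraction of loops are developed in [8], [9].

### B. Contribution

We prove three results. None restricts cycle lengths or assumes generic parameters.

1. The possible outputs of the rule are exactly the weakly triangle-saturated subgraphs of the grid.
2. The output stretches distances by at most $(\cos\alpha)^{-\mu}$, and this is sharp. Here $\alpha$ is the largest difference of impedance angles within a triangle, and $\mu$ is the largest number of missed lines in a triangle-connected part of the grid.
3. For $\alpha=0$ the output is a spectral approximation of the grid, with a factor that depends on neither the number of buses nor the impedances.

The third result is the main technical contribution. Its factor is polynomial, but we do not determine the best exponent.

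Section II presents the model. Sections III–V give the three results, Section VI treats noise, and Section VII gives extremal examples. Section VIII concludes.

## II. Grid Model and Sign Rule

Let $G=(V,E)$ be the graph of the non-reference buses and the lines between them. Lines to the substation are allowed but are not counted in $E$. Every bus has a path to the substation. A line $ij$ of impedance $z_{ij}$ has conductance and susceptance $y_{ij}=(g_{ij},\beta_{ij})$. This is a vector with nonnegative entries and norm $1/|z_{ij}|>0$. Set $y_{ij}=0$ where there is no line.

**Power flow model:** As in [1], fluctuations satisfy the linearized equations
$$p=H_gv+H_\beta\theta,\qquad q=H_\beta v-H_g\theta,$$
where $H_g,H_\beta$ are the weighted Laplacians with the substation row and column removed.

**Assumption 1:** The pairs $(p_i,q_i)$ are uncorrelated across buses and have positive definite covariances $\Sigma_i$.

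Put $d_i=\operatorname{tr}\Sigma_i^{-1}$ and $D=\operatorname{diag}(d_i)$. Let $J$ be the inverse covariance of $(v,\theta)$. By [1, Lemma 1],
$$T:=J_{vv}+J_{\theta\theta}=H_gDH_g+H_\beta DH_\beta .$$
Let $y_i$ be the sum of $y_{ik}$ over all lines at $i$, including substation lines. For $i\ne j$,
$$T_{ij}=\sum_{k\in V\setminus\{i,j\}}d_k\langle y_{ki},y_{kj}\rangle-d_i\langle y_{ij},y_i\rangle-d_j\langle y_{ij},y_j\rangle. \tag{1}$$
The sign rule returns $F=\{ij:T_{ij}<0\}$. All inner products in (1) are nonnegative, so $F\subseteq E$. Lines in $F$ are *found* and the others are *missed*. A line is *firm* if
$$-T_{ij}\ge(d_i+d_j)|y_{ij}|^2 .$$
The firm lines form a set $F_0\subseteq F$.

We use the following further notation.

- The *length* of a line is $\ell_{ij}=|z_{ij}|/(d_id_j)$. For identical injection statistics it is proportional to $|z_{ij}|$.
- $\alpha$ is the largest angle between the vectors $y$ of two lines in a common triangle, or $0$ if there is no triangle.
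- A *patch* is a class of the equivalence relation on $E$ generated by lying in a common triangle.
- $\Delta\ge1$ bounds the degrees of $G$, and $\kappa=\max_i d_i/\min_i d_i$.

## III. Structure of the Estimated Topology

In a triangle $ijk$, give the corner $k$ the weight $\omega_k=d_k\langle y_{ki},y_{kj}\rangle\ge0$, and similarly for $i$ and $j$. The *slack* of the side $ij$ is $\sigma_{ij}^k=\omega_i+\omega_j-\omega_k$.

**Lemma 1.** *Every line satisfies*
$$-T_{ij}-(d_i+d_j)|y_{ij}|^2\ \ge \sum_{k:\ ijk\text{ is a triangle}}\sigma_{ij}^k. \tag{2}$$
*Moreover, $\sigma_{ij}^k\ge0$ whenever $\ell_{ij}\le(\ell_{ik}+\ell_{kj})\cos\alpha$.*

*Proof.* For (2), expand $y_i$ and $y_j$ in (1), and keep only $ij$ and the lines sharing a triangle with it. Next put $\Pi=d_id_jd_k|y_{ij}||y_{ik}||y_{jk}|$. Each corner weight equals $\Pi$ times the length of the opposite side times a cosine in $[\cos\alpha,1]$. Hence $\sigma_{ij}^k\ge\Pi\,((\ell_{ik}+\ell_{kj})\cos\alpha-\ell_{ij})$. ∎

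A single slack can be negative, but any two slacks of one triangle have a nonnegative sum. This lets us control sets of lines.

**Lemma 2.** *Let $\emptyset\ne M\subseteq E$. Suppose that whenever a triangle has exactly one side in $M$, that side has nonnegative slack. Then $M$ contains a firm line.*

*Proof.* Sum (2) over $M$ and group the right side by triangles. A triangle with one side in $M$ contributes a nonnegative amount by hypothesis. One with two sides in $M$ contributes twice the weight of their common corner. One with three contributes $\omega_i+\omega_j+\omega_k$. So the left side of (2) is nonnegative for some line of $M$. ∎

Call $S\subseteq E$ *saturating*, or weakly $K_3$-saturated in $G$, if $E\setminus S$ can be listed as $e_1,e_2,\dots$ so that each $e_t$ forms a triangle with two lines of $S\cup\{e_1,\dots,e_{t-1}\}$.

**Theorem 1.** *In every grid, $F_0$ and $F$ are saturating. Conversely, fix $G$, the substation lines and the injection covariances. Every saturating set equals $F$ for some choice of the impedances in $E$, which can be taken with a common r/x ratio.*

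*Proof.* Starting from $F_0$, add lines of $E$ that close triangles for as long as possible. The set $M$ of remaining lines contains no firm line, and no triangle has exactly one side in it. By Lemma 2 it is empty. Thus $F_0$ is saturating, and so is each superset.

For the converse, let $S$ be saturating with list $e_1,e_2,\dots$. Give all lines of $E$ the same r/x ratio. Give the lines of $S$ length $1$ and give $e_t$ length $\delta^{-3^t}$, where $\delta>0$ is small. The lines of $S$ are firm by Lemma 1. For $e_t$, the triangle that it closes contributes at least a positive constant times $\delta^{2\cdot3^{t-1}}$ to (1), while the negative terms are $O(\delta^{3^t})$. Hence every $e_t$ is missed. ∎

In particular, the output has the same connected components as $G$. Every loop of $G$ can be turned into a closed walk in the output by repeatedly replacing one side of a triangle with the other two. The rule is exact for all impedances if and only if $G$ has no triangle, which contains [1, Theorem 4].

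**Computational complexity:** Tancer and Tyomkyn [8, Theorem 1] prove that it is NP-hard to decide whether a connected graph has a saturating spanning tree. By Theorem 1, it is NP-hard to decide whether some choice of impedances makes the rule report a given meshed graph as a tree.

## IV. Recovery of Shortest Paths

**Theorem 2.** *Let $\alpha<90^\circ$ and $F_0\subseteq S\subseteq E$. Suppose each patch has at most $\mu$ lines outside $S$. Then the ends of every line $e$ are joined by a path in $S$, within the patch of $e$, of length at most $(\cos\alpha)^{-\mu}\ell_e$. Consequently,*
$$\operatorname{dist}_G\le\operatorname{dist}_S\le(\cos\alpha)^{-\mu}\operatorname{dist}_G .$$

*Proof.* Fix a patch and put $a=1/\cos\alpha$. For a line $e$ of the patch, let $s(e)\in(0,\infty]$ be the distance between its ends using only lines of $S$ in the patch. Define the nested sets
$$M_r=\{e:s(e)>a^r\ell_e\},\qquad r=0,1,\dots$$
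They avoid $S$, so they contain no firm line, and $|M_0|\le\mu$.

Suppose $M_r\neq\emptyset$. By Lemmas 1 and 2, some triangle $ijk$ has only its side $ij$ in $M_r$ and satisfies $\ell_{ik}+\ell_{kj}<a\ell_{ij}$. This triangle lies in the patch, so
$$s(ij)\le s(ik)+s(kj)\le a^r(\ell_{ik}+\ell_{kj})<a^{r+1}\ell_{ij}.$$
Thus $M_{r+1}$ is strictly smaller than $M_r$. It follows that $M_\mu=\emptyset$. ∎

For $\alpha=0$ all distances are preserved exactly, however many lines are missed. Lemma 1 then also shows that every line on a shortest path is firm. For example, take identical injection statistics and one conductor type laid along straight segments. Lengths then obey the triangle inequality, so the rule is exact for every graph and every placement of the buses.

## V. Electrical Accuracy of the Estimate

Preserving distances does not by itself preserve electrical behavior. Consider a strip of triangles between two rails. Give the rail segments length $1/n$ and the $n$ successive cross lines lengths $1+2t/n$, for $t=0,\dots,n-1$. The degree is at most four. Shortest paths use only the first cross line, which carries at most a fraction $3/n$ of the admittance between the rails.

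The sign rule cannot lose this much. Let $H_g^F,H_\beta^F$ be the reduced Laplacians of the grid with the missed lines deleted and all other lines unchanged.

**Theorem 3.** *There is an absolute constant $c$ such that every grid with $\alpha=0$ satisfies*
$$H_g^F\preceq H_g\preceq(2\Delta\kappa)^cH_g^F,\qquad H_\beta^F\preceq H_\beta\preceq(2\Delta\kappa)^cH_\beta^F .$$

The proof is in the Appendix. It follows that the retained lines carry at least a fraction $(2\Delta\kappa)^{-c}$ of the conductance and of the susceptance across every cut. If the whole grid has one r/x ratio, deleting the missed lines changes every Thévenin impedance by at most the factor $(2\Delta\kappa)^c$. The exponent given by the proof is large. When each patch has at most $\mu$ missed lines, inequality (3) of the Appendix gives the explicit factor $1+\mu\kappa^2$.

## VI. Effect of Noise

The noise guarantee of [1, Theorem 6] depends on the smallest magnitude of a negative entry of $T$. With triangles, this can approach zero while all impedances and variances stay in a fixed range. Firm lines provide a margin that does not degenerate in this way.

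**Corollary 1.** *Let $\tau=\frac12\min_{ij\in E}(d_i+d_j)|y_{ij}|^2$. If $|\hat T_{ij}-T_{ij}|<\tau$ for all $i\ne j$, then $S=\{ij:\hat T_{ij}<-\tau\}$ satisfies $F_0\subseteq S\subseteq E$. Hence $S$ is saturating and Theorem 2 applies to it.*

*Proof.* Firm lines have $T_{ij}\le-2\tau$, and pairs outside $E$ have $T_{ij}\ge0$. ∎

For additive measurement noise of covariance $\Sigma_n$, uncorrelated with the voltages, the Woodbury argument of [1, Lemma 3] shows that $2\|J\|^2\|\Sigma_n\|<\tau$ suffices. Theorem 3 is proved only for $F$ itself.

## VII. Extremal Examples

### A. Unequal r/x Ratios

Theorem 2 is sharp for every $0<\alpha<90^\circ$ and $\mu\ge1$. Take $D=I$ and $n=\mu+1$. Join a hub $h$ to every bus of a path $1,\dots,n$, and attach the substation at bus $1$. Let $a_1,a_2,\dots$ alternate between two nonnegative unit vectors at angle $\alpha$. For $1<\gamma<1/\cos\alpha$ and large $K$, set
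$$y_{hi}=\gamma^ia_i,\qquad y_{i-1,i}=K^{n+1-i}a_{i-1}.$$
The path lines are firm by Lemma 1. For $i\ge2$, equation (1) gives
$$T_{hi}=K^{n+1-i}\gamma^{i-1}(1-\gamma\cos\alpha)+O(K^{n-i})>0 .$$
So these $\mu$ spokes are missed, and the first spoke is found by Theorem 1. The distance from $h$ to $n$ is stretched by at least $\gamma^\mu$, which approaches $(\cos\alpha)^{-\mu}$.

Only the weakest of the hub's $n$ lines is found. Thus, for any fixed $\alpha>0$, Theorem 3 fails for every factor polynomial in $\Delta$.

### B. Degree and Injection Spread

In the next two examples all lines share one r/x ratio, and weights are admittance magnitudes.

Take $D=I$ and two groups of $n\ge2$ buses. Let $L_0$, $L_1$ and $L_2$ be the unit-weight Laplacians of the two cliques, of one cross pair, and of all other cross pairs. Let $\xi$ equal $\pm1/\sqrt{2n}$ on the two groups. For small $\delta>0$, the matrix $L_0+\delta L_1-\delta^2L_2$ has eigenvalues $0$, $2\delta/n+O(\delta^2)$, and otherwise $n+O(\delta)$. Its square root is
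$$L=L_0/\sqrt n+\sqrt{2\delta/n}\,\xi\xi^{\top}+O(\delta).$$
This is the Laplacian of a complete graph whose $n^2$ cross lines have asymptotically equal weights. The signs of $L^2$ show that only one of them is found, and a weak enough substation line changes no sign. So the factor in Theorem 3 must be at least $n^2=(\Delta+1)^2/4$, even for $\kappa=1$.

Finally, take a triangle with $d=(1,1,\kappa)$, weights $w_{13}=w_{23}=1$ and $w_{12}=\sqrt\kappa/4$, and the substation attached at bus $3$. Then $T_{12}=\kappa-2w_{12}(w_{12}+1)>0$. The cut around bus $1$ forces a factor of at least $1+\sqrt\kappa/4$.

## VIII. Conclusion

On an arbitrary grid the sign rule returns a weakly triangle-saturated subgraph, and every such subgraph can occur. When r/x ratios agree within triangles, the output preserves distances exactly and Laplacians up to a factor independent of size and impedances. Polynomial dependence on the degree and on the injection spread is necessary, and unequal ratios within triangles can cause exponential distortion. The best exponent of $\Delta$ in Theorem 3 is at least two and remains open.

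## Appendix: Proof of Theorem 3

The idea is to add the inequalities $T_{ij}(x_i-x_j)^2\ge0$, which hold outside $F$, with weights from a positive semidefinite solution of a Lyapunov equation. This is done in Parts E–G. Parts B–D remove the dependence on the range of the impedances.

### A. Reduction and notation

The lower bounds in the theorem are immediate, and the upper bounds can be proved patch by patch. Within a patch all vectors $y_{ij}$ are parallel. Let $L$ be the Laplacian of the patch with weights $w_{ij}=|y_{ij}|$. For its lines, (1) gives $T_{ij}\le(LDL)_{ij}$, because all their triangles lie in the patch.

We may therefore assume that the graph is connected, that $T=LDL$, and that $F$ is the set of pairs where this matrix is negative. Theorem 2 still applies, with $\alpha=0$, since its proof needs no substation. After scaling, $1\le d_i\le\kappa$, so $w_{ij}\le1/\ell_{ij}\le\kappa^2w_{ij}$.

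For $x\in\mathbb R^V$ put $\varepsilon_{ij}=w_{ij}(x_i-x_j)^2$. Let $\mathcal E$ and $\mathcal E_F$ be the sums of these energies over all lines and over $F$. Write $a\lesssim b$ if $a\le(2\Delta\kappa)^{c'}b$ for an absolute constant $c'$. We must prove $\mathcal E\lesssim\mathcal E_F$.

Fix an integer $m\ge\Delta+2$, to be chosen last, and put $R=m^6$. The constants in $\lesssim$ will not depend on $m$.

For a path $\pi$ from $i$ to $j$, Cauchy–Schwarz gives
$$(x_i-x_j)^2\le\kappa^2\,\ell(\pi)\sum_{kl\in\pi}\varepsilon_{kl}. \tag{3}$$
With Theorem 2, this yields $\varepsilon_{ij}\le\kappa^2\mathcal E_F$ for every line. Thus $\mathcal E\lesssim m\mathcal E_F$ if $|V|<m$. From now on assume $|V|\ge m$.

### B. Levels and clusters

The *level* $\lambda_i$ is the largest $t$ such that the component of $i$, using lines with $1/\ell\ge t$, has at least $m$ buses. The *cluster* of $i$ is its component using lines with $1/\ell>\lambda_i$. Every bus in this cluster has the same level and the same cluster as $i$. Hence:

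- **(C1)** The clusters partition $V$. Each cluster $C$ has fewer than $m$ buses and a single level $\lambda_C$.
- **(C2)** A line $ik$ between different clusters has $w_{ik}\le\min(\lambda_i,\lambda_k)$.
- **(C3)** Each $i$ lies in a set of exactly $m$ buses, all of level at least $\lambda_i$, connected by lines of length at most $1/\lambda_i$.

Let $U_C$ be the energy of $x$ on the found lines inside $C$. Consider a line of $C$ shorter than $1/\lambda_C$. The path that Theorem 2 provides for it is also shorter than $1/\lambda_C$, so it stays in $C$. By (3), the line has energy at most $\kappa^2U_C$.

Concatenating such paths joins any two buses of $C$ by found lines inside $C$, with total length at most $m/\lambda_C$. So $\lambda_C(x_i-x_j)^2\le\kappa^2mU_C$ for $i,j\in C$.

Let $\bar x$ be constant on each cluster and equal there to one of the values of $x$. At most $m\Delta$ lines meet $C$, and those not shorter than $1/\lambda_C$ have weight at most $\lambda_C$. The last two bounds therefore give
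$$\mathcal E(x-\bar x)\lesssim m^2\mathcal E_F(x).$$
By the triangle inequality for $\sqrt{\mathcal E}$ and $\sqrt{\mathcal E_F}$, it suffices to treat $\bar x$, at the cost of a factor $\lesssim m^2$. **We now assume that $x$ is constant on clusters.** In particular, (C2) applies to every line with nonzero energy.

Put
$$\rho_{ij}=\max(\lambda_i/\lambda_j,\lambda_j/\lambda_i),\qquad \Theta=\sum_{ij\in E}\min(\rho_{ij},R)\,\varepsilon_{ij}.$$

### C. An operator on pairs of buses

Let $B$ be $L$ plus a nonnegative diagonal matrix, and let $A,C$ be disjoint nonempty sets of buses. For functions $\phi$ on $A\times C$ define
$$\mathcal K\phi=(DB)_{AA}\,\phi+\phi\,(BD)_{CC}.$$
This operator has nonpositive off-diagonal entries and satisfies $\mathcal K\mathbf 1\ge0$. It is self-adjoint and positive definite for the weights $1/(d_id_j)$. So it is a nonsingular M-matrix, and its principal submatrices have nonnegative inverses. We use three facts.

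**(K1)** Prescribing $\mathcal K\phi$ on a subset and $\phi$ on its complement determines $\phi$ uniquely. If both data are nonnegative, then $\phi\ge0$.

**(K2)** If $o_i,o_j\ge0$ denote the row sums of $B_{AA}$ and $B_{CC}$, then
$$\sum_{A\times C}\frac{(\mathcal K\phi)_{ij}}{d_id_j}=\sum_{A\times C}\Big(\frac{o_i}{d_j}+\frac{o_j}{d_i}\Big)\phi_{ij}.$$

**(K3)** For $\phi\ge0$,
$$-\sum_{A\times C}\phi_{ij}T_{ij}\le\sum_{A\times C}w_{ij}(\mathcal K\phi)_{ij},$$
with equality if $B=L$ and $A\cup C=V$.

To see (K3), write $T_{ij}=\sum_kL_{ik}d_kL_{kj}$. The indices $k\in A\cup C$ give the right side for $B=L$. The other indices contribute nonpositive terms to the left side, and the diagonal $B-L$ only increases the right side.

### D. Lines between different levels

**Lemma 3.** $\ \Theta\lesssim m(\log R)^2\mathcal E+mR\,\mathcal E_F$.

*Proof.* Fix a cluster $C$ of level $\lambda$, and use $\mathcal K$ with $B=L$ and $A=V\setminus C$. Let $M\subseteq A\times C$ be the set of missed lines, so that $|M|\le m\Delta$. For $t\ge1$, let $b^t$ be the indicator of $\{(i,j)\in M:\lambda_i\ge t\lambda\}$. Let $\phi^t\ge0$ vanish outside $M$ and solve $\mathcal K\phi^t=b^t$ on $M$.

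A column $f$ of $\phi^t$, extended by zero to $V$, has at most $\Delta$ nonzero entries. By (C3), each bus $i$ reaches a zero of $f$ along at most $\Delta$ lines of length at most $1/\lambda_i$. So (3) gives $\lambda_if_i^2\lesssim f^{\top}Lf$. Summing over the nonzero entries of all columns,
$$\sum_M\lambda_i(\phi^t_{ij})^2\lesssim\sum_M\frac{\phi^t_{ij}(\mathcal K\phi^t)_{ij}}{d_id_j}\le\Big(\sum_M\lambda_i(\phi^t_{ij})^2\Big)^{1/2}\Big(\frac{m\Delta}{t\lambda}\Big)^{1/2}.$$
Thus $\phi^t_{ij}\lesssim\sqrt{m/(t\lambda\lambda_i)}$. On the support of $b^t$ this gives $\phi^t\lesssim\sqrt m/(t\lambda)$. Applying (K1) to a constant minus $\phi^t$ extends that bound to all pairs.

Put $\phi=\int_1^R\phi^t\,dt$. Then
$$\phi_{kj}\lesssim\sqrt m\,\min\Big(\frac{\log R}{\lambda},\sqrt{\frac{R}{\lambda\lambda_k}}\Big), \tag{4}$$
and on $M$ we have $(\mathcal K\phi)_{ij}=b_{ij}:=(\min(\lambda_i/\lambda,R)-1)_+$. Outside $M$ we have $\mathcal K\phi\le0$. The sum in (K2) is nonnegative, so $-\mathcal K\phi\lesssim mR$ there. Hence $b-\mathcal K\phi$ vanishes on missed lines and is $\lesssim mR$ on found lines.

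Let $h_i=(x_i-x_C)^2$, where $x_C$ is the value of $x$ on $C$. Apply the equality in (K3) to $h_i\phi_{ij}$. Since $T\ge0$ on $M$, we obtain
$$\sum_{A\times C}\varepsilon_{ij}(\mathcal K\phi)_{ij}\le\sum_{i,k\in A,\ j\in C}d_iw_{ij}w_{ik}\,\phi_{kj}(h_k-h_i).$$
A nonzero term on the right has $w_{ij}\le\lambda$ and $w_{ik}\le\min(\lambda_i,\lambda_k)$, by (C2). Also $h_k-h_i\le2|x_i-x_j||x_k-x_i|+(x_k-x_i)^2$. By (4), the term is at most
$$d_i\phi_{kj}\big(2\sqrt{w_{ij}w_{ik}\varepsilon_{ij}\varepsilon_{ik}}+w_{ij}\varepsilon_{ik}\big)\lesssim\sqrt m\,\log R\,\Big(\sqrt{\min(\rho_{ij},R)\,\varepsilon_{ij}\varepsilon_{ik}}+\varepsilon_{ik}\Big).$$

Now sum over all clusters $C$. The terms $b_{ij}\varepsilon_{ij}$ add up to $\Theta-\mathcal E$, and each line occurs in $O(\Delta)$ triples $(j,i,k)$. By Cauchy–Schwarz,
$$\Theta-\mathcal E\lesssim mR\,\mathcal E_F+\sqrt m\,\log R\,\big(\sqrt{\Theta\mathcal E}+\mathcal E\big).$$
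The arithmetic–geometric mean inequality gives the lemma. ∎

### E. The test matrix

From here on take $B=L+m^{-2}\operatorname{diag}(\lambda_i)$. For any vector $f$, the set in (C3) contains a bus $k$ with $f_k^2\le(m/\lambda_i)f^{\top}Bf$, by averaging. By (3), $(f_i-f_k)^2\le\kappa^2(m/\lambda_i)f^{\top}Lf$. Therefore
$$(B^{-1})_{ii}=\max_{f\neq0}\frac{f_i^2}{f^{\top}Bf}\lesssim\frac m{\lambda_i}.$$

Let $\Gamma$ be the unweighted adjacency matrix plus $\Delta I$, so that $0\preceq\Gamma\preceq2\Delta D$. Define
$$\psi=\int_0^\infty e^{-tDB}\,\Gamma\,e^{-tBD}\,dt,\qquad\text{so that}\qquad DB\psi+\psi BD=\Gamma. \tag{5}$$
The matrix $\psi$ is positive semidefinite. It is entrywise nonnegative because $e^{-tDB}$ and $\Gamma$ are. With $2D$ in place of $\Gamma$ the integral equals $B^{-1}$, so $\psi\preceq\Delta B^{-1}$. Hence
$$0\le\psi_{ij}\lesssim m/\sqrt{\lambda_i\lambda_j}. \tag{6}$$

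Call a pair *near* if $\rho_{ij}\le R$ and *far* otherwise. Split $\psi=\hat\psi+\check\psi$ into its near and far entries. Summing over ordered pairs, set
$$\Phi=-\tfrac12\sum_{i,j}\hat\psi_{ij}T_{ij}(x_i-x_j)^2 .$$

### F. Upper bound on $\Phi$

**Lemma 4.** $\ \Phi\lesssim m^3\sqrt R\,\mathcal E_F$.

*Proof.* Only blocks $A\times C$ of two distinct, near clusters contribute, and $(x_i-x_j)^2$ is constant on each block. There $\mathcal K\psi\ge\Gamma\ge0$, because $\mathcal K$ omits only nonpositive terms of (5).

Let $\phi$ equal $\psi$ on the found lines of the block and solve $\mathcal K\phi=0$ elsewhere in it. By (K1), $0\le\phi\le\psi$. At a found line the nonnegative function $\psi-\phi$ vanishes, so $\mathcal K\phi\ge\mathcal K\psi\ge0$ there.

The block has fewer than $m^2$ pairs, and $o_i\le(\Delta+1)\lambda_i$ by (C2). So (K2) and (6) give $\mathcal K\phi\lesssim m^3\sqrt R$ at every pair. Since $T\ge0$ outside $F$, (K3) yields
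$$-\sum_{A\times C}\psi_{ij}T_{ij}\le-\sum_{A\times C}\phi_{ij}T_{ij}\lesssim m^3\sqrt R\sum_{F\cap(A\times C)}w_{ij}.$$
Multiply by $(x_A-x_C)^2$ and sum over the blocks. ∎

### G. Lower bound on $\Phi$

**Lemma 5.** $\ \mathcal E-\Phi\lesssim\sqrt{\Theta\mathcal E}/m+\Theta/m^2$.

*Proof.* Let $I_{ki}=w_{ki}(x_i-x_k)$. In $T_{ij}(x_i-x_j)^2=\sum_kL_{ik}d_kL_{kj}(x_i-x_j)^2$, write $x_i-x_j=(x_i-x_k)-(x_j-x_k)$ and expand the square. This gives
$$\Phi=\sum_{k,j}\varepsilon_{kj}(DL\hat\psi)_{kj}+\sum_{k,i,j}d_k\psi_{ij}I_{ki}I_{kj}-\sum_{k,i,j}d_k\check\psi_{ij}I_{ki}I_{kj}. \tag{7}$$
The middle sum is nonnegative because $\psi\succeq0$. To bound the others, note that the far lines have total energy at most $\Theta/R$.

*Near lines in the first sum.* For these,
$$(DL\hat\psi)_{kj}=(DL\psi)_{kj}+\sum_id_kw_{ki}\check\psi_{ij}. \tag{8}$$
By (5) and (6),
$$1-(DL\psi)_{kj}-(DL\psi)_{jk}=m^{-2}(d_k\lambda_k+d_j\lambda_j)\psi_{kj}\lesssim\sqrt{\rho_{kj}}/m .$$
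So the first term of (8) contributes the energy of the near lines, less an error $\lesssim\sqrt{\Theta\mathcal E}/m$. The second term is nonnegative, and we use it below.

*Far lines in the first sum.* For these, $(DL\hat\psi)_{kj}=-\sum_id_kw_{ki}\hat\psi_{ij}$. In a nonzero term the pair $ij$ is near, so $i$ and $k$ have different levels and $w_{ki}\le\lambda_i$. By (6), $w_{ki}\hat\psi_{ij}\lesssim m\sqrt R$. The total loss, including the energy of the far lines themselves, is $\lesssim m\Theta/\sqrt R$.

*The last sum.* If $ki$ and $kj$ are both near, use
$$I_{ki}I_{kj}\le\tfrac12(w_{ki}\varepsilon_{kj}+w_{kj}\varepsilon_{ki}).$$
By symmetry in $i$ and $j$, these triples total at most the contribution of the second term of (8). In every other nonzero triple at least one of the two lines is far, and (C2) and (6) give
$$\psi_{ij}|I_{ki}I_{kj}|=\psi_{ij}\sqrt{w_{ki}w_{kj}}\,\sqrt{\varepsilon_{ki}\varepsilon_{kj}}\lesssim m\sqrt{\varepsilon_{ki}\varepsilon_{kj}}.$$
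By Cauchy–Schwarz, these triples total $\lesssim m\sqrt{\Theta\mathcal E/R}$.

Adding the errors and using $R=m^6$ proves the lemma. ∎

### H. Choice of $m$

Lemmas 4 and 5, with the arithmetic–geometric mean inequality, give $\mathcal E\lesssim m^6\mathcal E_F+\Theta/m^2$. By Lemma 3, there is then an absolute constant $c'$ with
$$\mathcal E\le(2\Delta\kappa)^{c'}\Big(m^6\mathcal E_F+\frac{(\log m)^2}{m}\,\mathcal E\Big).$$
Take $m=\lceil(2\Delta\kappa)^{c''}\rceil$, where $c''$ is an absolute constant large enough that $m\ge\Delta+2$ and the coefficient of $\mathcal E$ on the right is at most $1/2$. Absorbing that term gives $\mathcal E\le2(2\Delta\kappa)^{c'}m^6\mathcal E_F$. The reductions in Parts A and B cost only further fixed powers of $m$ and $2\Delta\kappa$. This proves Theorem 3. ∎
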